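\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\title{On sharp lower bounds for the rate of convergence of maxima in the
Gumbel domain of attraction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $F$ belong to the Gumbel maximum domain of attraction and have infinite
right end point. We bound from below the Kolmogorov distance from $F^n$ to the
nearest Gumbel law, and to the nearest generalized extreme value law. The
constants are sharp, and no smoothness or second order condition is assumed.
The bounds give the best rate of convergence, with its constant, in every class
of the scale of Piterbarg and Scherbakova except the exponential one. Along
subsequences the rate can be far better, and we determine by how much. In
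particular, such a class contains a distribution for which extreme value laws
give a power rate along a subsequence if and only if its Gumbel index is at
least two.

\emph{Keywords: Gumbel domain of attraction, rate of convergence, lower bound,
von Mises representation, penultimate approximation}
\end{abstract}

\section{Introduction}

Let $F$ be a distribution function with $F(x)<1$ for all $x$, so that $F^n$ is
the law of the maximum of $n$ independent observations from $F$. We write
$F\in MDA(\Lambda)$ if $F^n(a_nx+b_n)\to\Lambda(x):=\exp(-e^{-x})$ for some
$a_n>0$ and $b_n$. By Balkema and de Haan \cite{BdH}, this holds if and only if
\begin{equation}
1-F(x)=c(x)\exp\left\{-\int_{x_0}^x\frac{g(y)}{f(y)}\,dy\right\},\qquad x\ge x_0,
\label{vM}
\end{equation}
where $f$ is positive and absolutely continuous, and $f'(x)\to0$, $g(x)\to1$,
$c(x)\to c>0$ as $x\to\infty$. One may take $a_n=f(b_n)$ and
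$b_n=F^{\leftarrow}(1-1/n)$; this is the meaning of $b_n$ below.

Piterbarg and Scherbakova \cite{PS} approximate $F^n(a_nx+b_n)$ within $O(1/n)$
by an accompanying law $\exp(-e^{-\gamma_n(x)})$, where
$\gamma_n(x)=-\log(n(1-F(a_nx+b_n)))$. This law depends on the whole tail of
$F$. To see what is lost by using $\Lambda$ instead, they arrange tails on a
scale, according to the choice of $f$ in (\ref{vM}):
\begin{equation}
f_0(x)=Cx^{1-p},\qquad f_k(x)=Cx(\log_{(k)}x)^{-q},\quad k\ge1. \label{scale}
\end{equation}
Here $C,p,q>0$, $\log_{(k)}$ is the $k$-fold logarithm, and $k$ is called the
Gumbel index. We denote by $\mathcal S_k$ the class of all $F$ satisfying
(\ref{vM}) with $f=f_k$, the parameters being fixed. The case $k=0$, $p=1$
contains $\Lambda$ itself and is \emph{excluded throughout}.

For $k=0$ and $k=1$ the difference $\gamma_n(x)-x$ is expanded in \cite{PS},
and it is remarked that the rate is at best logarithmic. The behavior on the
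rest of the scale is left as a question. These expansions are not lower
bounds. They concern one normalization, and they contain a term depending on
$g-1$ which may cancel the main term. Can a better normalization, or an
irregular tail, improve the rate?

Let $\mathcal G_1$ be the family of Gumbel laws with arbitrary location and
scale. Let $\mathcal G_2$ be the family of generalized extreme value laws, in
which the shape is free as well. For real $s\ge1$ put
\[
\Delta_j(s)=\Delta_j(s;F)=\inf_{G\in\mathcal G_j}\|F^s-G\|,\qquad j=1,2,
\]
where $\|\cdot\|$ is the supremum norm. Thus $\Delta_1(n)$ is the error under
the best norming constants, and $\Delta_2(n)$ is the error of the best
penultimate approximation.

Our main result, Theorem \ref{lower}, says that every $F\in MDA(\Lambda)$ has a
representation (\ref{vM}) with $g\equiv1$ in which $D_1|f'|$ is asymptotically
at most $\Delta_1$, and one in which $D_2|ff''|$ is asymptotically at most
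$\Delta_2$. The constants $D_1,D_2$ come from a weighted Chebyshev problem and
cannot be increased. This is proved in Section 2 and compared with earlier work
in Section 3. In Section 4 we deduce that, for the whole sequence of $n$, no
member of $\mathcal S_k$ converges faster than the one with $c$ and $g$
constant. Section 5 shows that for individual $n$ this fails badly, and gives
the exact limits of the improvement. Two longer proofs are in the Appendix.

\section{Smoothed quantiles and the lower bound}

Let $F\in MDA(\Lambda)$ and $j\in\{1,2\}$. We write $\lambda=\Lambda'$, and $K$
stands for various constants. Relations involving a derivative which exists
almost everywhere are meant outside a null set.

A law $G\in\mathcal G_j$ is given by $G(V(x))=\Lambda(x)$, where
\begin{equation}
V(x)=b+a\int_0^xe^{\theta y}dy,\qquad a>0, \label{V}
\end{equation}
with $\theta=0$ if $j=1$. Both families are closed under positive powers. Since
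$|v^\alpha-w^\alpha|\le\alpha|v-w|$ on $[0,1]$ for $\alpha\ge1$,
\begin{equation}
\Delta_j(s)\le\frac sn\,\Delta_j(n),\qquad s\ge n. \label{mon}
\end{equation}
In particular $\Delta_j(s)\to0$ as $s\to\infty$.

\begin{definition}
A \emph{profile} of $F$ is a function $u$ on a half-line $[t_0,\infty)$,
increasing to infinity, such that $u'$ is positive and locally absolutely
continuous, and, as $t\to\infty$,
\[
\xi(t):=\frac{u''(t)}{u'(t)}\to0,\qquad e^t(1-F(u(t)))\to c\in(0,\infty).
\]
When $j=2$ we also require $\xi$ to be locally absolutely continuous.
\end{definition}

A profile is a representation (\ref{vM}) with $g\equiv1$, written in the
variable $t$. The correspondence is $u'=f(u)$, so that $\xi=f'(u)$ and
$\xi'=f(u)f''(u)$.

Define
\begin{equation}
D_j=\min_Q\ \sup_{x\in\mathbb R}\lambda(x)|Q(x)|, \label{D}
\end{equation}
where $Q$ runs over polynomials with leading term $x^{j+1}/(j+1)!$.
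Numerically, $D_1\approx0.131$ and $D_2\approx0.069$; these values are not used
in the proofs. Let $Q_j$ be the minimizer. As $\lambda$ decays faster than any
power, Chebyshev's alternation theorem applies \cite[Ch.~3]{DL}. It gives
points $z_0<\dots<z_{j+1}$ with $\lambda(z_i)Q_j(z_i)=(-1)^{j+1-i}D_j$. Let
$w_i=\prod_{m\ne i}(z_i-z_m)^{-1}$ be the coefficients of the divided
difference at these points. The sign of $w_i$ is $(-1)^{j+1-i}$, and
$\sum_iw_iQ_j(z_i)=1/(j+1)!$. Therefore
\begin{equation}
(j+1)!\sum_i\frac{|w_i|}{\lambda(z_i)}=\frac1{D_j}. \label{dual}
\end{equation}

Now pass to the quantile function $U(t)=F^{\leftarrow}(\Lambda(t))$. The
assumption $F\in MDA(\Lambda)$ means that for some positive function $\sigma$,
\begin{equation}
\frac{U(t+x)-U(t)}{\sigma(t)}\to x,\qquad t\to\infty, \label{Pi}
\end{equation}
locally uniformly in $x$. Under (\ref{vM}) one has $\sigma(t)\sim f(U(t))$; see
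\cite[Ch.~1]{dHF}.

Let $t\to\infty$, $d\to0$ and $G\in\mathcal G_j$ vary in any way subject to
$\|F^{e^t}-G\|\le d$. At the point $U(t+x)$, the value of $F^{e^t}$ is at least
$\Lambda(x)$ and its left limit is at most $\Lambda(x)$. Since $G$ is
continuous, $|G(U(t+x))-\Lambda(x)|\le d$. Hence, whenever
$d<\min(\Lambda(x),1-\Lambda(x))$,
\begin{equation}
U(t+x)=V(x+r(x)),\qquad|\Lambda(x+r(x))-\Lambda(x)|\le d, \label{r}
\end{equation}
for some $r(x)$. In particular $\lambda(x)|r(x)|\le(1+o(1))d$ locally
uniformly. By (\ref{Pi}),
\[
\frac{V(2+r(2))-V(1+r(1))}{V(1+r(1))-V(r(0))}\to1.
\]
This ratio increases with $\theta$, and for fixed $\theta$ it tends to
$e^\theta$ as $r\to0$. So $\theta\to0$, and then $a\sim\sigma(t)$.
Consequently, locally uniformly in $x$,
\begin{equation}
U(t+x)=V(x)+aE(x),\qquad\lambda(x)|E(x)|\le(1+o(1))d. \label{E}
\end{equation}

We smooth $U$ with the B-spline whose knots are the alternation points:
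\[
B(x)=(j+1)\sum_iw_i(z_i-x)_+^j,\qquad u(t)=\int U(t+x)B(x)\,dx.
\]
The function $B$ is a probability density supported on $[z_0,z_{j+1}]$, see
\cite[Ch.~5]{DL}. For $i\le j$,
\[
u^{(i)}(t)=(-1)^i\int U(t+x)B^{(i)}(x)\,dx.
\]
As $(-1)^jB^{(j)}(x)=(j+1)!\sum_iw_i\mathbf 1_{\{x<z_i\}}$, the function
$u^{(j)}$ is locally Lipschitz, and
\[
u^{(j+1)}(t)=(j+1)!\sum_iw_iU(t+z_i).
\]
The same formulas hold for the smoothed version of $V$. Its first derivative at
a point $\tau$ is $Ae^{\theta\tau}$, where $A=a\int e^{\theta x}B(x)dx\sim a$.
Inserting (\ref{E}) and using (\ref{dual}), we get
\[
u'(t)=A+ae_1,\qquad u^{(i)}(t)=A\theta^{i-1}+ae_i\quad(2\le i\le j+1),
\]
where all $e_i=O(d)$ and $|e_{j+1}|\le(1+o(1))d/D_j$. Thus $u'(t)>0$ for large
$t$, and $\xi(t)\to0$.

If $j=1$, then $\theta=0$ and $\xi(t)=(1+o(1))e_2$. If $j=2$, the terms
containing $A^2$ cancel in $u'''u'-(u'')^2$, and
\[
\xi'(t)=\frac{Aa(e_3-2\theta e_2+\theta^2e_1)+a^2(e_1e_3-e_2^2)}{(A+ae_1)^2}
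=e_3+o(d).
\]
In both cases $D_j|\xi^{(j-1)}(t)|\le(1+o(1))d$. The function $u$ does not
depend on $d$ or $G$, and the estimate is uniform in them. So we may let
$d\downarrow\Delta_j(e^t)$.

It remains to check the tail. Put $\mu=\int xB(x)dx$. By (\ref{Pi}), for each
$\varepsilon>0$ and large $t$ we have
$U(t+\mu-\varepsilon)<u(t)<U(t+\mu+\varepsilon)$. Hence $u(t)\to\infty$ and
$e^t(1-F(u(t)))\to e^{-\mu}$. We have proved the following.

\begin{theorem}\label{lower}
Let $F\in MDA(\Lambda)$ and $j\in\{1,2\}$. Then $F$ has a profile such that
\[
D_j\,|\xi^{(j-1)}(t)|\le(1+o(1))\,\Delta_j(e^t),\qquad t\to\infty.
\]
\end{theorem}

There is a converse with the same constant. Call a positive function $\varphi$
a \emph{slow rate} if $\varphi(t)\to0$ and $\varphi(t+x)/\varphi(t)\to1$
locally uniformly in $x$, as $t\to\infty$.

\begin{theorem}\label{upper}
Let $u$ be a profile of $F$ such that $F(u(t))=\Lambda(t)$ for all large $t$,
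or $1-F(u(t))=e^{-t}$ for all large $t$. Let $\varphi$ be a slow rate. If
$|\xi^{(j-1)}|\le(1+o(1))\varphi$, then
\[
\Delta_j(n)\le(D_j+o(1))\,\varphi(\log n).
\]
If $\xi^{(j-1)}/\varphi$ tends to $1$ or to $-1$, then
$\Delta_j(n)\sim D_j\varphi(\log n)$.
\end{theorem}

The proof is in the Appendix. Together, the two theorems determine the best
slow rate that is compatible with a given tail.

\begin{corollary}\label{exact}
For $F\in MDA(\Lambda)$, $j\in\{1,2\}$ and a slow rate $\varphi$,
\[
\inf_{\widetilde F}\ \limsup_{n\to\infty}
\frac{\Delta_j(n;\widetilde F)}{\varphi(\log n)}
=D_j\,\inf_u\ \limsup_{t\to\infty}\frac{|\xi^{(j-1)}(t)|}{\varphi(t)},
\]
where $\widetilde F$ runs over distribution functions with
$1-\widetilde F(x)\sim1-F(x)$, and $u$ over the profiles of $F$.
\end{corollary}

Indeed, $F$ and $\widetilde F$ have the same profiles, so Theorem \ref{lower}
and (\ref{mon}) give the inequality $\ge$. Conversely, given a profile $u$ with
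constant $c$, define $\widetilde F(u(t+\log c))=\Lambda(t)$ for large $t$ and
apply Theorem \ref{upper} with a multiple of $\varphi$.

Integration of Theorem \ref{lower} gives bounds which involve only the
quantiles $b_n$.

\begin{corollary}\label{series}
Let $F\in MDA(\Lambda)$ and $\varepsilon>0$. There is $K$ such that for all
large $n$
\begin{align*}
\sum_{m\le n}\frac{\Delta_1(m)}m
&\ge(1-\varepsilon)D_1\left|\log\frac{b_n}{\log n}\right|-K,\\
\sum_{m=1}^\infty\log\min(m,n)\,\frac{\Delta_2(m)}m
&\ge(1-\varepsilon)D_2\left|\log\frac{b_n}{\log n}\right|-K.
\end{align*}
If $\sum\Delta_1(m)/m<\infty$ or $\sum\Delta_2(m)(\log m)/m<\infty$, then
$-\log(1-F(x))\sim\beta x$ for some $\beta\in(0,\infty)$.
\end{corollary}

To see this, take the profile of Theorem \ref{lower} and a large $t_0$. Put
$t=\log n$ and $I(t)=\int_{t_0}^t|\xi|$. On $[t_0,t]$ we have
$|\log u'|\le K+I(t)$, and so $|\log(u(t)/t)|\le K+I(t)$ for large $t$. Also
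$b_n\sim u(t)$, because $b_n$ lies between $u(t-K)$ and $u(t+K)$, and
$u'/u=f(u)/u\to0$. By Theorem \ref{lower} and (\ref{mon}),
\[
D_j\int_{\log m}^{\log(m+1)}|\xi^{(j-1)}(s)|\,ds\le(1+o(1))\frac{\Delta_j(m)}m .
\]
For $j=1$ it remains to sum over $m$. For $j=2$ we first use $\xi\to0$, which
gives $I(t)\le\int_{t_0}^\infty\min(s,t)|\xi'(s)|\,ds$. If one of the two
series converges, then $I(\infty)<\infty$. So $u'$ has a finite positive limit,
and the last assertion follows.

\section{Comparison with earlier results}

Without the estimate for $\xi$, Theorem \ref{lower} is the representation
theorem of \cite{BdH}. Smoothing by B-splines is a standard device of
approximation theory \cite{DL}. It is the choice of the alternation points as
knots that keeps the constant sharp here.

Exact rates are known for regular tails. Hall \cite{Hall} proved that for the
normal law no normalization improves the order $1/\log n$. Constants for
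particular normalizations are studied in \cite{GJU,MT}. Cohen \cite{Cohen} and
Gomes \cite{Gomes} found the ultimate and penultimate rates for classes of
smooth tails. De Haan and Resnick \cite{dHR} obtained uniform expansions under
a second order condition, and Gomes and de Haan \cite{GdH} treated the
penultimate approximation under a further condition of this kind. The last
assertion of Theorem \ref{upper} is in essence such an expansion, optimized
over the parameters. It serves here to show sharpness.

Several converse results are also known. Smith \cite{Smith} relates rates in
the Fr\'echet domain to slow variation with remainder, and representations for
(\ref{Pi}) with a remainder are given in \cite{OW}. Falk and Marohn \cite{FM}
connect power rates with closeness to a generalized Pareto tail. Rootz\'en
\cite{Rootzen} shows that only extreme value laws converge faster than
exponentially. These results concern orders of magnitude along the whole
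sequence. Series like those in Corollary \ref{series} are classical in the
central limit theorem \cite{Heyde}.

As far as we know, the new statements are the bound of Theorem \ref{lower},
which holds with the sharp constant on the whole domain, its consequences, and
Theorem \ref{exceptional} below. The examples of Section 5 show that members of
$\mathcal S_k$ need not obey the expansions just mentioned.

\section{The best rates on the scale}

Let $R(x)=\int_{x_0}^xdy/f_k(y)$. Let $u_*$ be the inverse function of $R$, and
put $\xi_*=f_k'(u_*)$. Then $u_*'=f_k(u_*)$ and $\xi_*'=f_k(u_*)f_k''(u_*)$. We
first compute these functions.

For $k=0$ we have $u_*(t)=(Cpt+x_0^p)^{1/p}$, and so $\xi_*(t)\sim(1-p)/(pt)$.
For $k\ge1$ put $w=\log u_*$ and $\ell(w)=(\log_{(k-1)}w)^{-q}$, where
$\log_{(0)}w=w$. Then
\[
w'=C\ell(w),\qquad\xi_*\sim C\ell(w),\qquad\xi_*'\sim C^2\ell(w)\ell'(w).
\]
If $k=1$, this gives $w\sim(Cpt)^{1/p}$, where now $p=q+1$. If $k\ge2$, it
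gives $w\sim Ct\ell(w)$ and $\log w\sim\log t$. Hence
$|\xi_*^{(j-1)}(\log n)|\sim\rho_j(n)$, with the following values.
\[
\renewcommand{\arraystretch}{2.1}
\begin{array}{c|c|c}
&\rho_1(n)&\rho_2(n)\\\hline
k=0&\dfrac{|p-1|}{p\log n}&\dfrac{|p-1|}{p\log^2n}\\
k=1&C(Cp\log n)^{1/p-1}&\dfrac{(p-1)\rho_1(n)}{p\log n}\\
k\ge2&C(\log_{(k)}n)^{-q}&
\dfrac{q\,\rho_1(n)}{\log n\,\log_{(2)}n\cdots\log_{(k)}n}
\end{array}
\]
The functions $|\xi_*|$ and $|\xi_*'|$ are regularly varying in $t$ and are
slow rates. Moreover, $\xi_*$ is eventually monotone.

Suppose now only that $F\in MDA(\Lambda)$ and $-\log(1-F(x))\sim R(x)$. Then
$b_n=u_*((1+o(1))\log n)$. For $k\ge1$ the function $\log u_*$ is regularly
varying with positive index, and for $k=0$ it equals $p^{-1}\log t+O(1)$. In
both cases
\[
\left|\log\frac{b_n}{\log n}\right|\sim J_n:=\int_{t_0}^{\log n}|\xi_*(t)|\,dt
\to\infty .
\]
If $\Delta_j(n)\le\alpha D_j\rho_j(n)$ for all large $n$, then the
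corresponding sum in Corollary \ref{series} is at most $(\alpha D_j+o(1))J_n$.
For $j=2$ we use here that
$\int_{t_0}^\infty\min(s,\log n)|\xi_*'(s)|\,ds=J_n+O(1)$. So $\alpha\ge1$.
Together with Theorem \ref{upper} this gives the following.

\begin{theorem}\label{best}
Let $k\ge0$, with $p\ne1$ if $k=0$, and let $j\in\{1,2\}$. If
$F\in MDA(\Lambda)$ and $-\log(1-F(x))\sim R(x)$, in particular if
$F\in\mathcal S_k$, then
\[
\limsup_{n\to\infty}\frac{\Delta_j(n)}{\rho_j(n)}\ge D_j .
\]
If $1-F(x)=ce^{-R(x)}$ for large $x$, then $\Delta_j(n)\sim D_j\rho_j(n)$.
\end{theorem}

\subsection{Weibull-like and log-Weibull-like tails}

For $k=0,1$, Theorem \ref{best} proves the remarks of \cite{PS} on logarithmic
rates, in the sense of the upper limit and for all normalizations. No choice of
$g$ and $c$ cancels any part of the main term along the whole sequence.

For example, the normal law has the Mills ratio as $f$. Then
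$\xi(t)\sim-1/(2t)$ and $\xi'(t)\sim1/(2t^2)$, and Theorem \ref{upper} gives
\[
\Delta_1(n)\sim\frac{D_1}{2\log n},\qquad\Delta_2(n)\sim\frac{D_2}{2\log^2n}.
\]
By Theorem \ref{best}, no $F\in MDA(\Lambda)$ with $\log(1-F(x))\sim-x^2/2$
has a smaller upper limit of $\Delta_1(n)\log n$ or of $\Delta_2(n)\log^2n$.

\subsection{Higher Gumbel index}

If $c$ and $g\equiv1$ are constant, Taylor's formula gives, for every $k$ and
fixed $x\neq0$,
\[
\gamma_n(x)-x=\int_0^x\left(\frac{f_k(b_n)}{f_k(b_n+a_nv)}-1\right)dv
\sim-\frac{x^2}2\,\xi_*(\log n).
\]
This answers the question in \cite[Section 5]{PS}. (For $k=1$ it agrees with
Proposition 4 there, except for the sign.) Theorem \ref{best} shows that the
resulting order $(\log_{(k)}n)^{-q}$ cannot be improved anywhere in
$\mathcal S_k$, $k\ge2$. Freeing the shape parameter reduces the best error to
$(\log n)^{-1+o(1)}$, and no further.

\section{Exceptional sample sizes}

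The upper limit in Theorem \ref{best} cannot be replaced by a lower limit. The
sums in Corollary \ref{series} may be carried by a thin set of $n$, while the
error is much smaller elsewhere. The next theorem says exactly how small it can
be. Recall that the logarithmic density of a set $\mathcal N$ of integers is
the limit of $(\log N)^{-1}\sum_{n\in\mathcal N,\,n\le N}1/n$.

\begin{theorem}\label{exceptional}
Let $k\ge0$, with $p\ne1$ if $k=0$. For every $F\in\mathcal S_k$, as
$n\to\infty$,
\begin{enumerate}
\item[(a)] $\log(1/\Delta_1(n))=o(1/\rho_1(n))$;
\item[(b)] $\log(1/\Delta_2(n))=o(\log n)$, if $k\le1$;
\item[(c)] $\log_{(k)}(n/\Delta_2(n))\sim\log_{(k)}n$, if $k\ge2$.
\end{enumerate}
Conversely, let a sequence $\delta_n\in(0,1)$ satisfy one of these relations in
place of $\Delta_j(n)$. Then there is $F\in\mathcal S_k$ such that
$\Delta_j(n)\le\delta_n$ on a set of $n$ which has logarithmic density one in
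cases (a) and (b), and upper logarithmic density one in case (c).
\end{theorem}

The proof is in the Appendix. We note three consequences.

First, let $\varepsilon_n\to0$ arbitrarily slowly. Each Weibull-like class
contains a distribution whose suitably normalized maxima are within
$n^{-\varepsilon_n}$ of $\Lambda$ for all $n$ in a set of logarithmic density
one. So the remarks of \cite{PS} on logarithmic rates do not extend to
individual $n$.

Second, if $k\ge3$, or $k=2$ and $q\le1$, then no member of $\mathcal S_k$ has
Gumbel error $O((\log n)^{-\varepsilon})$, $\varepsilon>0$, along any
subsequence.

Third, the scale has a transition at $k=2$. For $k\le1$ no extreme value
approximation has a power rate, even along a subsequence. For $k\ge2$, take
$\delta_n=n^{-\log\log n}$ in (c). Then for some $F\in\mathcal S_k$ and
infinitely many $n$, an extreme value law approximates $F^n$ with an error far
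below the bound $O(1/n)$ for the accompanying law.

\section{Appendix}

\subsection{Proof of Theorem \ref{upper}}

Assume first that $F(u(t))=\Lambda(t)$ for large $t$. Write
$\varphi=\varphi(t)$, $L=2\log(1/\varphi)$ and $\varepsilon=1/20$. Since
$\varphi$ is a slow rate, $L=o(t)$, and for large $t$ we have
$\varphi(t+x)\le2\varphi e^{\varepsilon|x|}$ when $|x|\le L$. Put $\theta=0$ if
$j=1$, and $\theta=\xi(t)$ if $j=2$. Let
\[
H(x)=\int_0^x\left(\log\frac{u'(t+y)}{u'(t)}-\theta y\right)dy .
\]
The function $H$ and its first $j$ derivatives vanish at zero, and
$H^{(j+1)}(x)=\xi^{(j-1)}(t+x)$.

Let $P$ be the polynomial of degree at most $j$ which interpolates $H$ at the
$j+1$ zeros of $Q_j$. Its coefficients are $O(\varphi)$. By the remainder
formula for interpolation, locally uniformly in $x$,
\begin{equation}
|H(x)-P(x)|\le(1+o(1))\varphi\,|Q_j(x)|. \label{interp}
\end{equation}
Compare the functions
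\[
W(x)=\frac{u(t+x)-u(t)}{u'(t)}=\int_0^xe^{\theta y+H'(y)}dy,\qquad
V(x)=P(0)+\int_0^xe^{\theta y+P'(y)}dy .
\]
The second has the form (\ref{V}). For $|y|\le L$,
\[
|H'(y)|+|P'(y)|\le K\varphi e^{2\varepsilon|y|}\le K\varphi^{4/5},
\]
and $|\theta|\le\varepsilon$ for large $t$. Therefore
$|W(x)-V(x)|\le K\varphi e^{3\varepsilon|x|}$ for $|x|\le L$, while
$V'(y)\ge\frac12e^{-\varepsilon|y|}$ for $|y|\le L+1$. It follows that
$W(x)=V(x+r(x))$, where
\[
|r(x)|\le K\varphi e^{4\varepsilon|x|}\le K\varphi^{3/5},\qquad|x|\le L.
\]
Since $\theta\to0$, we also have $r=H-P+o(\varphi)$ locally uniformly.

Let $G\in\mathcal G_j$ correspond to $u(t)+u'(t)V$. At the point $u(t+x)$ the
functions $F^{e^t}$ and $G$ equal $\Lambda(x)$ and $\Lambda(x+r(x))$. Fix $M$.
For $|x|\le M$ the difference is at most $(D_j+o(1))\varphi$, by (\ref{interp})
and (\ref{D}). For $M\le|x|\le L$ it is at most $K\varphi e^{-4M/5}$, because
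$\lambda(x)\le Ke^{-|x|}$. Outside $[u(t-L),u(t+L)]$ both functions are within
$O(e^{-L})=O(\varphi^2)$ of $0$, or of $1$. Taking $M$ large, we obtain the
upper bound.

Now let $\xi^{(j-1)}/\varphi\to\pm1$. Here $U=u$ for large $t$. The profile
constructed in Section 2 is therefore $\tilde u(t)=\int u(t+x)B(x)dx$. Let $S$
have density proportional to $u'(t+x)B(x)$. Differentiation gives
\[
\tilde\xi(t)=\mathbf E\,\xi(t+S),\qquad
\tilde\xi'(t)=\mathbf E\,\xi'(t+S)+\mathbf{Var}\,\xi(t+S),
\]
the second formula being for $j=2$, when the variance is $O(\varphi^2)$. So
$|\tilde\xi^{(j-1)}|\sim\varphi$, and Theorem \ref{lower} gives the matching
lower bound. It holds for all large $t$, and not only almost all, by the
inequality (\ref{mon}), whose proof applies to real $n$.

Finally, let $1-F(u(t))=e^{-t}$ for large $t$. Take a distribution function
$\widehat F$ equal to $\exp(-(1-F))$ for large arguments. Then
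$\widehat F(u(t))=\Lambda(t)$ and $\|F^n-\widehat F^n\|=O(1/n)$, as in
\cite[Theorem 2]{PS}. Since $1/n=o(\varphi(\log n))$, the result carries over.

\subsection{Proof of the bounds in Theorem \ref{exceptional}}

Put $\kappa(y)=f_k(y)/y$. The function $f_k$ is regularly varying with nonzero
index, equal to $1-p$ for $k=0$ and to $1$ for $k\ge1$. Also
\begin{equation}
\kappa(u_*(t))\asymp|\xi_*(t)|,\qquad\text{and}\quad
\kappa(u_*(t))\sim\xi_*(t)\ \text{ if }k\ge1. \label{kappa}
\end{equation}

It suffices to prove (a)--(c) with $\Delta_j(n)$ replaced by an arbitrary
sequence $d=d_n>\Delta_j(n)$ tending to zero. Put $t=\log n$ and
$L=\log(1/d)$. Choose $G\in\mathcal G_j$ with $\|F^n-G\|\le d$, and use the
notation of Section 2.

On $[0,L/2+2]$ we have $\lambda(x)\ge e^{-3}\sqrt d$. So (\ref{r}) shows that
$r(x)\to0$ uniformly on $[0,L/2+1]$. Recall that $\theta\to0$ and
$\sigma\sim f_k(U)$. Then, uniformly in $x\in[0,L/2]$,
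\[
V'(x)\sim U(t+x+1)-U(t+x)\sim f_k(U(t+x)).
\]
Moreover $V(x)-U(t+x)=o(V'(x))=o(U(t+x))$. Hence $V'(x)\sim f_k(V(x))$
uniformly. By (\ref{V}), $V'=l(V)$, where $l(y)=a+\theta(y-b)$ is affine. With
$y_1=V(0)$ and $y_2=V(L/2)$ we conclude that
\begin{equation}
\sup_{y_1\le y\le y_2}\left|\frac{l(y)}{f_k(y)}-1\right|\to0,\qquad
R(y_1)\sim t,\qquad R(y_2)-R(y_1)\sim\frac L2 . \label{affine}
\end{equation}
In particular $\kappa(y_1)\asymp|\xi_*(t)|$. If $y_2\le2y_1$, then
(\ref{affine}) gives
\begin{equation}
L\le K\,\frac{y_2/y_1-1}{|\xi_*(t)|}. \label{short}
\end{equation}

If $j=1$, then $l$ is constant. As $f_k$ has nonzero index, (\ref{affine})
forces $y_2/y_1\to1$, and (\ref{short}) proves (a). If $j=2$ and $k=0$, then
again $y_2/y_1\to1$, because $z^{1-p}$ is not a uniform limit of affine
functions on any interval $[1,1+\varepsilon]$. So $L=o(t)$.

Let $j=2$ and $k\ge1$. Along those $n$ for which $y_2\le2y_1$, (\ref{short})
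gives $L=o(t)$, since $t\xi_*(t)\to\infty$. This implies (b) and (c). Along the
other $n$, (\ref{affine}) at $y_1$ and $2y_1$ gives
$\theta y_1=l(2y_1)-l(y_1)\sim f_k(y_1)$ and $l(0)=o(\theta y_1)$. Therefore
\[
\kappa(y_2)\sim l(y_2)/y_2\sim\theta\sim\kappa(y_1).
\]
By (\ref{kappa}) and (\ref{affine}) this means that
$\xi_*(t+L/2)\sim\xi_*(t)$. For $k=1$ we get $L=o(t)$. For $k\ge2$ we get
$\log_{(k-1)}(t+L)\sim\log_{(k-1)}t$, which is (c).

\subsection{Construction of the examples in Theorem \ref{exceptional}}

For $k=0$, case (b) follows from case (a), because $\Delta_2\le\Delta_1$ and
$1/\rho_1(n)\asymp\log n$. So in (b) we assume $k=1$. Put
$L(t)=\max(2,\log(1/\delta_{\lfloor e^t\rfloor}))$.

Given points $\tau_1<\tau_2<\cdots$ tending to infinity, with $\tau_1$ large,
put $y_i=u_*(\tau_i)$. On $[y_i,y_{i+1})$ define $f(y)=f_k(y_i)$ in case (a),
and $f(y)=\kappa(y_i)y$ in cases (b) and (c). Let
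\[
T(y)=\tau_1+\int_{y_1}^y\frac{dz}{f(z)},\qquad F(y)=\Lambda(T(y)),\quad y\ge y_1,
\]
and extend $F$ to a distribution function in any way. We shall choose the
$\tau_i$ so that $f\sim f_k$. Then $F\in\mathcal S_k$, with $g=f_k/f$, and the
points $t_i=T(y_i)$ satisfy
\[
t_{i+1}-t_i\sim\tau_{i+1}-\tau_i,\qquad t_i\sim\tau_i .
\]

On $[t_i,t_{i+1}]$ the quantile function solves $U'=f(U)$, so it has the form
(\ref{V}). Call $t$ \emph{good} if
$[t-\log L(t),\,t+L(t)]\subset[t_i,t_{i+1}]$ for some $i$. If $t=\log n$ is
good, then $F^n$ coincides with some $G\in\mathcal G_j$ between its quantiles
of levels $\Lambda(-\log L(t))=e^{-L(t)}$ and $\Lambda(L(t))\ge1-e^{-L(t)}$.
Hence $\Delta_j(n)\le e^{-L(t)}\le\delta_n$.

\emph{Cases (a) and (b).} Put $h(t)=1/|\xi_*(t)|$ in case (a), and $h(t)=t$ in
case (b). The function $h$ is regularly varying, tends to infinity, and is
$O(t)$. By assumption,
\[
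\eta(t):=\sup_{s\ge t/2}\frac{L(s)}{h(s)}\to0 .
\]
Define $\tau_{i+1}=\tau_i+\sqrt{\eta(\tau_i)}\,h(\tau_i)$. The steps tend to
infinity, since $\eta\ge2/h$, and they are $o(h(\tau_i))$. In case (a),
$\log f_k(u_*)$ has derivative $\xi_*$, and so changes by $o(1)$ over a step.
In case (b), $\log\kappa(u_*)$ changes by $o(1)$, by (\ref{kappa}) and regular
variation. Thus $f\sim f_k$.

For $t\in[t_i,t_{i+1}]$ we have $t\sim\tau_i$, and hence
\[
L(t)\le\eta(\tau_i)h(t)=o(t_{i+1}-t_i).
\]
So all points of $[t_i,t_{i+1}]$ are good, apart from two end intervals of
relative length $o(1)$. Since $t_{i+1}\sim t_i$, the integers $n$ with good
$\log n$ have logarithmic density one.

\emph{Case (c).} Now $\log_{(k-1)}(t+L(t))\sim\log_{(k-1)}t$, which implies
$\log L(t)=o(t)$. Define
\[
\tau_{i+1}=2\sup\{t+L(t):\ 0\le t\le\tau_i\log\tau_i\}.
\]
Then $\log_{(k-1)}\tau_{i+1}\sim\log_{(k-1)}\tau_i$. So $\kappa$ is
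asymptotically constant on $[y_i,y_{i+1}]$, and $f\sim f_k$. For large $i$,
every $t\in[2t_i,\tau_i\log\tau_i]$ is good, because $t-\log L(t)\ge t/2\ge t_i$
and $t+L(t)\le\tau_{i+1}/2\le t_{i+1}$. The ratio of the ends of this interval
tends to infinity. So the integers $n$ with good $\log n$ have upper
logarithmic density one.

\end{document}
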